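# Horizon-Independent Stability Analysis of Multi-model Predictive Control with Stable Models and Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-model predictive control solves, at each sample, the quadratic program of one sub-model of a piecewise affine plant. Petsagkourakis, Heath and Theodoropoulos bounded the $l_2$ gain of such a loop under uncertainty by linear matrix inequalities (LMIs). Their conditions are only sufficient, concern one horizon, and grow with it. For stable prediction models, input boxes containing the origin and arbitrary switching, we give LMIs whose number and order are bounded independently of the horizon. The first predicted moves are treated exactly, and all later moves by one sector constraint of the dimension of the model. We recover every gain that is strictly certified by a mode-dependent quadratic storage function and a static multiplier valid for all boxes. For fixed models, the number of LMIs needed for this is polynomial in the inverse relative margin. If the uncertainty is norm-bounded and the boxes may vary in time, the conditions with path-dependent storage are necessary and sufficient for robust performance. For one fixed box we prove sufficiency only. On a constructed family of single-input loops, the certified uncertainty radius exceeds that of the earlier test, and of all symmetric Zames–Falb multipliers, by a factor exponential in the model order.

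*Key words:* model predictive control, piecewise affine, unstructured uncertainty, integral quadratic constraints, prediction horizon

## 1 Introduction

Model predictive control (MPC) of a nonlinear process is often implemented with a pool of affine models. At each sample one model is selected and one quadratic program (QP) is solved. An analysis of the resulting loop has to account for switching, constraints and model error together.

Zafiriou (1990) viewed constrained MPC as a family of linear controllers indexed by the active constraints. Primbs (2001) extracted quadratic constraints from the optimality conditions, and Korda and Jones (2017) used these conditions in sum-of-squares programs. Within the theory of integral quadratic constraints (IQCs) of Megretski and Rantzer (1997), Heath and Wills (2007) obtained Zames–Falb multipliers for the QP. Heath and Li (2010) enlarged this class for box constraints.

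Petsagkourakis et al. (2018), cited below as PHT, carried the IQC approach over to piecewise affine (PWA) plants with multi-model MPC. Their strongest result, Theorem 7 of the arXiv version, bounds the $l_2$ gain using one quadratic storage function and one diagonal multiplier per sub-model. Later work gave dynamic multipliers for a single model with barriers or regularizers (Petsagkourakis et al., 2021; Shima et al., 2026). Diagonal multipliers can also be replaced by full-block ones (Fetzer and Scherer, 2017), whose vertex description has $2^{Nn_u}$ inequalities for $N$ moves of $n_u$ inputs. In all these approaches the test is set up for one horizon and grows with it.

For switched linear systems, path-dependent storage functions give the exact gain in the limit (Lee and Dullerud, 2006; Essick et al., 2014; Philippe et al., 2016). Applied directly to the active sets of MPC, they start from a number of modes exponential in the horizon. There are also intrinsic limits: Löfberg (2026) showed that global asymptotic stability of linear MPC is undecidable.

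### 1.1 Contributions

We use the dynamics of the prediction model to remove the horizon from the test. The conditions, called $\mathrm{LMI}(h,q)$, have a prediction depth $h$ and a storage memory $q$. Under the assumptions of Section 1.2 we prove the following.

1. They certify the gain for any prescribed set of horizons, finite or infinite. Their size is bounded independently of that set (Theorem 1).
2. With $q=0$, they recover every strict certificate of PHT for box constraints. The same holds for any other static multiplier that is valid for all boxes. The required depth is logarithmic in the inverse relative margin (Theorem 2).
3. For norm-bounded uncertainty and time-varying boxes they are also necessary. The required $h$ and $q$ depend on the performance constants, and not otherwise on the horizons (Theorem 3).
4. The improvement over the PHT test and over symmetric dynamic multipliers can be exponential in the model order (Theorem 4).

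Active-set enumeration, path-dependent storage, the concatenation argument of Megretski and Treil (1993), and exponential decay of sensitivity (see Shin et al., 2022) are known tools. What is added here is the tail multiplier of Section 6, the resulting horizon-uniform theorems, and the separation example.

### 1.2 Assumptions

The following hold throughout, with the notation of Sections 3–5.

- **(A1)** The predicted inputs are constrained to a box containing the origin.
- **(A2)** Each prediction matrix $A_i$ is Schur stable and each $D_i$ has full column rank. There is $r_0>0$ with $|C_iz+D_iu|^2\ge r_0|B_iu|^2$ for all $z,u$.
- **(A3)** The applied move has no direct feedthrough to the controller input, and $\mathcal D_{im}^{\intercal}M_m\mathcal D_{im}\succeq0$ for all $i,m$.

The cost conditions in (A2) hold for an output penalty plus a positive input weight, as in the case studies of PHT. Assumption (A3) is not imposed in their theorem. Its first part excludes an algebraic loop around the QP, and its second part is automatic for norm-bounded uncertainty.

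### 1.3 Structure of the paper

Section 2 fixes notation. Sections 3–5 describe the plant, the uncertainty and the controller. Section 6 constructs the multipliers, and Section 7 proves the stability theorems. Section 8 contains two analytical examples, and Section 9 concludes.

## 2 Notations

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^{\intercal}Px$. The symbol $\|\cdot\|$ denotes the $l_2$ norm of a signal, the spectral norm of a matrix, or the spectral norm of the symmetric matrix of a quadratic form. The dimension of $x$ is $n_x$. A *box* is a product of compact intervals containing $0$, and the interval $\{0\}$ is allowed.

We use the strict S-lemma in the following form. *If $\Theta,\pi$ are real quadratic forms and $\Theta<0$ at every nonzero point where $\pi\ge0$, then $\Theta+\tau\pi$ is negative definite for some $\tau\ge0$.* This is Yakubovich's lemma if $\pi$ takes a positive value, and Finsler's lemma otherwise (see Pólik and Terlaky, 2007).

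## 3 Piece-wise affine models

Let $\mathbf M$ be a pool of $n_M$ sub-models. The state $x$ collects the plant, the observer and any IQC filters. Let $w$ be the output of the uncertainty, $d$ the disturbance, $u$ the applied move, and $\xi=(x,w,d)$. With $i=i(k)\in\mathbf M$, the extended system is

$$
\begin{aligned}
x(k+1)&=\mathcal A_i\xi(k)+\mathcal B_iu(k), & z(k)&=\mathcal E_i\xi(k),\\
e(k)&=\mathcal C_i\xi(k)+\mathcal D_iu(k), & r_m(k)&=\mathcal C_{im}\xi(k)+\mathcal D_{im}u(k).
\end{aligned}\tag{1}
$$

Here $z$ is the state estimate passed to the controller, $e$ is the performance output, and $r_m$ is the signal in the IQC of block $m$. As in the theorems of PHT, the switching sequence is arbitrary and the extended system has no constant terms. Affine offsets must be counted in $d$.

## 4 Integral quadratic constraints

The uncertain blocks $m=1,\dots,n_\Delta$ are described by hard IQCs. Signals on $[0,T]$ satisfy them with *bias* $\beta\ge0$ if

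$$
\sum_{k=0}^{t}r_m(k)^{\intercal}M_mr_m(k)\ge-\beta\qquad\text{for all }m\text{ and all }t\le T.\tag{2}
$$

The bias represents energy initially stored in the uncertainty. PHT take $\beta=0$.

The uncertainty is *norm-bounded* if $w=(w_1,\dots,w_{n_\Delta})$, $r_m=(v_m,w_m)$ and $M_m=\mathrm{diag}(b_m^2I,-I)$ with $b_m>0$. The blocks may be nonlinear and time-varying. In this case every pair $(v_m,w_m)$ satisfying (2) is produced by a causal operator satisfying (2). It suffices to return $w_m$ while the input agrees with $v_m$, and zero afterwards.

## 5 Model predictive control

For model $i$, horizon $N$ and terminal weight $X\succeq0$, the cost of $U=(u_0,\dots,u_{N-1})$ is

$$
J_X(z,U)=\sum_{t=0}^{N-1}|C_iz_t+D_iu_t|^2+|z_N|_X^2,\qquad z_0=z,\quad z_{t+1}=A_iz_t+B_iu_t.\tag{3}
$$

The controller has a terminal weight $S_i\succeq0$. It minimizes $J_{S_i}(z(k),\cdot)$ over a box and applies $u(k)=u_0$. Up to a term independent of $U$, this cost is $U^{\intercal}H_iU-2f^{\intercal}U$, with $f$ linear in $z$. Since $D_i$ has full column rank, (3) is strictly convex in $U$ for every $X\succeq0$.

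Fix a nonempty set $\mathcal N$ of positive integers. A *trajectory* is a solution of (1) in which each $u(k)$ is computed in this way, with some horizon in $\mathcal N$ and some box. The setting of PHT is $\mathcal N=\{N\}$. Their multipliers do not involve the bounds, so their theorem also covers boxes that change with time.

A box-constrained QP with an arbitrary Hessian $H_i\succ0$ is included by taking $N=1$, $z=f$, $A_i=0$, $B_i=0$, $S_i=0$, $D_i=H_i^{1/2}$ and $C_i=-H_i^{-1/2}$.

We drop the index $i$ when the model is fixed. A *pattern* of length $N$ is a subset $\sigma$ of the $Nn_u$ coordinates of $U$. Let $K_\sigma(X)z$ be the first move of the minimizer of (3) over the sequences that vanish outside $\sigma$. The *vertex gains* are the matrices $K_\sigma(S)$ with the length of $\sigma$ in $\mathcal N$.

**Lemma 1.** *For every box and every horizon in $\mathcal N$, the move applied at $z$ lies in the convex hull of the points $Kz$, where $K$ ranges over the vertex gains. Each such point is the applied move for some box and some horizon in $\mathcal N$.*

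**Proof.** Let $U$ be optimal and $\nu=f-HU$. Shrinking one coordinate of $U$ towards zero preserves feasibility, so $U_j\nu_j\ge0$ for all $j$.

For $\delta\in[0,\infty]^{Nn_u}$, let $U(\delta)$ vanish where $\delta_j=\infty$ and solve the remaining rows of $(H+\mathrm{diag}\,\delta)U=f$. The optimal sequence equals $U(\delta)$ with $\delta_j=\nu_j/U_j$ if $U_j\ne0$, and $\delta_j=\infty$ otherwise.

Fix all entries of $\delta$ except $\delta_j$. Let $U^0$ be the solution for $\delta_j=0$. Let $g$ be column $j$ of the inverse of the corresponding reduced matrix, padded with zeros. Then $g_j>0$ and

$$
U(\delta)=U^0-\frac{\delta_j}{1+\delta_jg_j}\,U^0_j\,g,
$$

where the fraction equals $1/g_j$ at $\delta_j=\infty$. Thus $U(\delta)$ lies on the segment between its values at $\delta_j=0$ and $\delta_j=\infty$. Repeating this for each coordinate proves the first claim.

For the second claim, take the interval $\{0\}$ outside $\sigma$ and sufficiently wide intervals on $\sigma$. ∎

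## 6 Multipliers for model predictive control

### 6.1 Tail multipliers

For each model fix $\bar X\succ0$ with

$$
\bar X\succeq S,\qquad A^{\intercal}\bar XA+C^{\intercal}C\preceq\bar X.
$$

One choice is $\bar X=\sum_{t\ge0}(A^t)^{\intercal}(C^{\intercal}C+S+I)A^t$. For every horizon, telescoping gives

$$
J_X(z,0)\le|z|^2_{\bar X}\qquad\text{whenever }0\preceq X\preceq\bar X.\tag{4}
$$

Fix a depth $h\ge1$. We group the vertex gains into *cells*. Each cell $a$ has a linear map $u_a(z,p)$ and a quadratic form $\pi_a(z,p)$, where $p\in\mathbb R^{n_z}$ is an auxiliary variable.

There is one *short cell* for each pattern $\sigma$ whose length is in $\mathcal N$ and is at most $h$. For it, set $u_a(z,p)=K_\sigma(S)z$ and $\pi_a(z,p)=-|p|^2$.

If $\mathcal N$ has an element larger than $h$, there is also one *long cell* for each pattern $\sigma$ of length $h$. Let $\mu$ collect the coordinates in $\sigma$. Write the cost of the first $h$ stages as $\mu^{\intercal}G\mu-2\mu^{\intercal}Fz$ plus a term independent of $\mu$, and write $z_h=A^hz+\Gamma\mu$. With $L=\bar X^{1/2}$, define

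$$
\mu(z,p)=G^{-1}(Fz-\Gamma^{\intercal}Lp),\qquad
\pi_a(z,p)=p^{\intercal}\big(L(A^hz+\Gamma\mu(z,p))-p\big).\tag{5}
$$

Let $u_a(z,p)$ be the first move of the sequence given by $\mu(z,p)$. If $\sigma$ is empty, $\mu$ is absent and $u_a=0$.

We call $\pi_a$ the *tail multiplier*. Each model has at most $3\cdot2^{hn_u}$ cells, whatever $\mathcal N$ is. Put

$$
\Phi_a(z)=\{u_a(z,p):\pi_a(z,p)\ge0\}.
$$

A cell *contains* a gain $K$ if $Kz\in\Phi_a(z)$ for all $z$. Every cell satisfies

$$
\pi_a(0,p)\le-|p|^2.\tag{6}
$$

**Lemma 2.** *For a long cell with pattern $\sigma$,*

$$
\Phi_a(z)=\{K_\sigma(X)z:\ 0\preceq X\preceq\bar X\}.\tag{7}
$$

*Every vertex gain is contained in a cell, and every cell contains a vertex gain.*

**Proof.** Write $X=LYL$ with $0\preceq Y\preceq I$, and put $y=Lz_h$. The optimality condition for the terminal weight $X$ is

$$
G\mu-Fz+\Gamma^{\intercal}LYy=0.
$$

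If it holds, then $p=Yy$ gives $\mu=\mu(z,p)$ and $\pi_a=y^{\intercal}(Y-Y^2)y\ge0$.

Conversely, let $\mu=\mu(z,p)$ and $p^{\intercal}(y-p)\ge0$. Take $Y=0$ if $p=0$, and $Y=pp^{\intercal}/(p^{\intercal}y)$ otherwise. Then $0\preceq Y\preceq I$ and $Yy=p$, so the optimality condition holds. This proves (7).

Now take a pattern of length $N>h$ and minimize first over its coordinates in stages $h,\dots,N-1$. The resulting tail cost is $|z_h|_X^2$, with $0\preceq X\preceq\bar X$ by (4). Hence the vertex gain is contained in the long cell given by the first $h$ stages of the pattern. Every pattern of length $h$ extends to length $N$, and the claims for short cells hold by definition. ∎

### 6.2 Accuracy of the multipliers

The next lemma bounds the width of a cell uniformly over all patterns. Its decay argument adds a detectability function to the cost-to-go, as in Grimm et al. (2005).

**Lemma 3.** *There are $\kappa_0>0$ and $\rho\in(0,1)$, depending only on the matrices $A_i,B_i,C_i,D_i,\bar X_i$, such that*

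$$
|u|\le\kappa_0|z|,\qquad |u-u'|\le\kappa_0\rho^h|z|
$$

*for every depth $h$, every cell $a$ and all $u,u'\in\Phi_a(z)$.*

**Proof.** By (4) and (7), $|Cz+Du|^2\le|z|^2_{\bar X}$. Since $D$ has full column rank, this gives the first bound. The second is trivial for short cells, so consider a long cell with pattern $\sigma$.

Take a Lyapunov matrix of $A$, apply Young's inequality and scale the matrix down. This gives $W\succ0$ and $\delta\in(0,1)$ with $|Az+b|_W^2\le(1-\delta)|z|_W^2+r_0|b|^2$ for all $z,b$. By (A2),

$$
|Az+Bu|_W^2\le(1-\delta)|z|_W^2+|Cz+Du|^2.
$$

Choose $\theta$ with $\bar X\preceq\theta W$. Let $U^X$ minimize $J_X$ over the sequences that vanish outside $\sigma$. Let $z_t$ be the states generated by $U^0$, and let $c_t$ be the cost of $U^0$ from stage $t$ onwards. Comparison with zero inputs from stage $t$ gives $0\le c_t\le\theta|z_t|_W^2$. Therefore $\Omega_t=|z_t|_W^2+c_t$ satisfies

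$$
\Omega_{t+1}\le\Omega_t-\delta|z_t|_W^2\le\rho^2\Omega_t,\qquad \rho^2=1-\frac{\delta}{1+\theta}.
$$

Hence $|z_h|^2_{\bar X}\le\theta(1+\theta)\rho^{2h}|z|_W^2$.

By optimality of $U^0$, the difference $J_0(z,U^X)-J_0(z,U^0)$ equals $J_0(0,U^X-U^0)$. The first term of this last cost is $|D(u_0^X-u_0^0)|^2$. Also $J_0(z,U^X)\le J_X(z,U^X)\le J_X(z,U^0)$. For $0\preceq X\preceq\bar X$ it follows that

$$
|D(u_0^X-u_0^0)|^2\le J_X(z,U^0)-J_0(z,U^0)=|z_h|_X^2\le\theta(1+\theta)\rho^{2h}|z|_W^2.
$$

Now use (7) and the triangle inequality, and take the largest constants over the pool. ∎

Put $E=\max_i\|\mathcal E_i\|$ and $\kappa=2\kappa_0E\sqrt{1+\kappa_0^2E^2}$.

**Lemma 4.** *Let the cell $a$ of model $i$ contain $K$, and write $z=\mathcal E_i\xi$. Let $\Theta(\xi,u)$ be a quadratic form with $\Theta(\xi,Kz)\le-\epsilon|\xi|^2$ for all $\xi$, where $\epsilon>0$. Suppose that $a$ is short or that $\kappa\rho^h\|\Theta\|<\epsilon$. Then, for some $\tau\ge0$, the form $\Theta(\xi,u_a(z,p))+\tau\pi_a(z,p)$ is negative definite in $(\xi,p)$.*

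**Proof.** Let $(\xi,p)\ne0$ satisfy $\pi_a(z,p)\ge0$. Then $\xi\ne0$ by (6). Lemma 3 gives

$$
|\Theta(\xi,u_a(z,p))-\Theta(\xi,Kz)|\le\kappa\rho^h\|\Theta\|\,|\xi|^2,
$$

and the left side is zero for a short cell. Thus $\Theta(\xi,u_a(z,p))<0$, and the S-lemma applies. ∎

## 7 Dissipation inequality

The loop has *robust performance $\gamma$* if there are $\eta,c>0$ such that

$$
\sum_{k=0}^T\big(|e(k)|^2-\gamma^2|d(k)|^2+\eta|\xi(k)|^2\big)\le c\,\big(|x(0)|^2+\beta\big)\tag{8}
$$

for all $T$, all $\beta\ge0$ and all trajectories on $[0,T]$ satisfying (2).

With $x(0)=0$ and $\beta=0$, this implies the conclusion of PHT that the gain from $d$ to $e$ is below $\gamma$. It also implies $x,w\in l_2$ whenever $d\in l_2$. Conversely, (8) follows from a gain bound below $\gamma$ and a finite gain from $d$ to $\xi$, if both hold with a bias proportional to $|x(0)|^2+\beta$.

For $\lambda_m\ge0$, define the supply

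$$
s_i(\xi,u)=|e|^2-\gamma^2|d|^2+\sum_m\lambda_mr_m^{\intercal}M_mr_m.
$$

Fix a memory $q\ge0$. A *node* is a string $i_0a_0i_1\cdots a_{q-1}i_q$, where $i_t\in\mathbf M$ and $a_t$ is a cell of model $i_t$. An *edge* is a string $i_0a_0\cdots a_qi_{q+1}$. It leads from the node $\alpha=i_0a_0\cdots i_q$ to the node $\alpha'=i_1a_1\cdots i_{q+1}$. For an edge with $i=i_0$ and $a=a_0$, put

$$
\Theta_{\alpha\alpha'}(\xi,u)=|\mathcal A_i\xi+\mathcal B_iu|^2_{P_{\alpha'}}-|x|^2_{P_\alpha}+s_i(\xi,u).
$$

The condition $\mathrm{LMI}(h,q)$ asks for $\lambda_m\ge0$, a matrix $P_\alpha\succeq0$ for each node and a scalar $\tau\ge0$ for each edge, such that on every edge

$$
\Theta_{\alpha\alpha'}\big(\xi,u_a(\mathcal E_i\xi,p)\big)+\tau\,\pi_a(\mathcal E_i\xi,p)<0\qquad\text{for all }(\xi,p)\ne0.\tag{9}
$$

These are LMIs in $P,\lambda,\tau$ and $\gamma^2$. Each has order $n_\xi+n_z$, and there are at most $n_M^{q+2}(3\cdot2^{hn_u})^{q+1}$ of them. For $q=0$ the nodes are the sub-models, which gives the piecewise quadratic (PWQ) storage of PHT.

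### 7.1 Stability analysis for a set of horizons

**Theorem 1.** *Assume (A1)–(A3), and let $\mathcal N$ be any nonempty set of horizons. If $\mathrm{LMI}(h,q)$ is feasible at $\gamma$, then the loop has robust performance $\gamma$. The model, the box and the horizon in $\mathcal N$ may all change at every sample.*

**Proof.** There are finitely many edges, so the left side of (9) is at most $-\eta|\xi|^2$ for a common $\eta>0$. Let $V(x)=\max_\alpha|x|^2_{P_\alpha}$.

Fix $i$, $\xi$ and a vertex gain $K$ of model $i$. By Lemma 2 there are a cell $a$ and a vector $p$ with $u_a(z,p)=Kz$ and $\pi_a(z,p)\ge0$. For every node $\alpha'$, the string $i\,a\,\alpha'$ is an edge. Applying (9) to these edges and maximizing over $\alpha'$ gives

$$
V(\mathcal A_i\xi+\mathcal B_iu)+s_i(\xi,u)+\eta|\xi|^2\le V(x)\tag{10}
$$

for $u=Kz$. The left side is convex in $u$, by (A3) and $P_\alpha\succeq0$. By Lemma 1, (10) therefore holds for the applied move.

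Summing (10) from $0$ to $T$ and using (2) and $V\ge0$, we bound the left side of (8) by $V(x(0))+\beta\sum_m\lambda_m$. ∎

### 7.2 Stability analysis using PWQ storage

Let $\mathcal N=\{N\}$. A *static multiplier valid for all boxes* is a family of quadratic forms $\Pi_{ij}(\xi,U)$, $i,j\in\mathbf M$, with $\Pi_{ij}(\xi,U)\ge0$ whenever $U$ solves the QP of model $i$ at $z=\mathcal E_i\xi$ for some box.

The box-constraint multipliers of PHT are $\Pi_{ij}=2U^{\intercal}\Lambda_i(f-H_iU)$ with $\Lambda_i\succeq0$ diagonal. Their PWQ condition implies (11) below for this choice. We read that condition as a strict inequality, like those in their other three theorems. Full-block multipliers for the sector conditions $U_j\nu_j\ge0$ are also included.

**Theorem 2.** *Assume (A1)–(A3) and $\mathcal N=\{N\}$. Let $\Pi$ be a static multiplier valid for all boxes. Suppose that $P_i\succeq0$, $\lambda_m\ge0$, $\gamma$ and $\epsilon>0$ satisfy*

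$$
\Theta_{ij}(\xi,u_0)+\Pi_{ij}(\xi,U)\le-\epsilon|\xi|^2\qquad\text{for all }\xi,U,i,j.\tag{11}
$$

*Put $\vartheta=\max_{i,j}\|\Theta_{ij}\|$. If $h\ge N$ or $\kappa\rho^h\vartheta<\epsilon$, then $\mathrm{LMI}(h,0)$ holds with the same $P_i$, $\lambda_m$ and $\gamma$. If in addition $h<N$, the same solution certifies all horizons larger than $h$.*

**Proof.** The minimizer for any pattern solves the QP for some box, as in Lemma 1. Hence (11) gives $\Theta_{ij}(\xi,Kz)\le-\epsilon|\xi|^2$ for every vertex gain $K$ of model $i$. Every cell contains such a gain by Lemma 2, and all cells are short if $h\ge N$. Lemma 4 now gives (9) on each edge.

If $h<N$, the sets $\{N\}$ and $\{h+1,h+2,\dots\}$ have the same cells, and hence the same LMIs. ∎

For fixed system matrices, the smallest depth allowed by Theorem 2 gives

$$
O\big((1+\vartheta/\epsilon)^{\,n_u/\log_2(1/\rho)}\big)
$$

inequalities per pair of models. The implied constant does not depend on $N$ or on the multiplier.

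### 7.3 Necessity for norm-bounded uncertainty

**Theorem 3.** *Assume (A1)–(A3) and norm-bounded uncertainty. Let the model, the box and the horizon in $\mathcal N$ vary arbitrarily in time. Then the loop has robust performance $\gamma$ if and only if $\mathrm{LMI}(h,q)$ is feasible at $\gamma$ for some $h$ and $q$.*

*More precisely, if (8) holds, then $\mathrm{LMI}(h,q)$ is feasible for all $h\ge h_0$ and $q\ge q_0$. The integers $h_0,q_0$ depend only on $\gamma,\eta,c$, the matrices in (1)–(3) and the $\bar X_i$. They do not otherwise depend on $\mathcal N$.*

**Proof.** Sufficiency is Theorem 1. Assume (8) and fix any depth $h$. For each *label* $\omega=(i,a)$, choose a vertex gain $K_\omega$ contained in the cell $a$ of model $i$.

Given a sequence of labels, the feedback $u(k)=K_{\omega(k)}z(k)$ turns (1) into a linear system. By Lemma 1, all its solutions are trajectories of the loop. If $w=d=0$, then (2) holds with $\beta=0$. So, for every label sequence, the free response satisfies

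$$
\|\xi\|^2\le(c/\eta)\,|x(0)|^2.\tag{12}
$$

*Step 1: bounded multipliers for the uncertainty.* We adapt the argument of Megretski and Treil (1993). Put

$$
g_0=|e|^2-\gamma^2|d|^2+\eta|\xi|^2,\qquad g_m=b_m^2|v_m|^2-|w_m|^2.
$$

An *experiment* is a label sequence with finitely supported inputs $w,d$, applied from $x(0)=0$. By (12), its signal $\xi$ is in $l_2$. Its *score* is the vector $y$ with entries $y_m=\sum_{k\ge0}g_m(k)$, $0\le m\le n_\Delta$.

Run finitely many experiments in succession, each for $T$ samples and the last one forever. In each block, $\xi$ is the signal of the isolated experiment plus the free response of the state left by the previous block. By (12) and induction, these states and the $l_2$ norms of their free responses tend to zero as $T\to\infty$.

Consequently, each partial sum of $g_m$ equals the scores of the completed experiments plus a partial sum of the current one, up to an error that tends to zero uniformly in time. In particular, the closure $\mathcal Y$ of the set of scores is closed under addition. It is also closed under nonnegative scaling, so it is convex.

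Take an experiment with input $w$ and score $y$, and put $\phi=\max\{0,-y_1,\dots,-y_{n_\Delta}\}$. Concatenate $n$ copies of it, with $T$ large. Since $g_m\ge-|w|^2$, condition (2) holds with $\beta=n\phi+\|w\|^2+1$. Then (8) gives

$$
ny_0-1\le c\,(n\phi+\|w\|^2+1).
$$

Letting $n\to\infty$ yields $y_0\le c\phi$. With $\mathcal L=\{\lambda\ge0:\sum_m\lambda_m\le c\}$, this says that

$$
\min_{\lambda\in\mathcal L}\Big(y_0+\sum_{m\ge1}\lambda_my_m\Big)\le0\qquad\text{for all }y\in\mathcal Y.
$$

The function is affine in each argument, both sets are convex, and $\mathcal L$ is compact. The minimum over $\lambda$ and the supremum over $y$ can therefore be exchanged (Sion, 1958). Thus one $\lambda\in\mathcal L$ works for all $y$, and we use it in the supply $s$.

If the inputs are set to zero after time $T$, all later terms $s+\eta|\xi|^2$ are nonnegative. Hence every solution with $x(0)=0$ satisfies

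$$
\sum_{k=0}^T\big(s+\eta|\xi|^2\big)\le0.\tag{13}
$$

*Step 2: nonzero initial states.* Define $\tilde s_\omega(\xi)=s_i(\xi,K_\omega z)+\frac\eta2|\xi|^2$. Since $\|K_\omega\|\le\kappa_0$ and $\lambda\in\mathcal L$, these forms have norm at most a constant $\theta_1$ that is independent of $h$ and $\mathcal N$.

On $[0,T]$, split $\xi=\xi^0+\xi^1$ into the free response and the zero-state response. By (12) and (13),

$$
\sum_{k=0}^T\tilde s\le-\frac\eta2\|\xi^1\|^2+2\theta_1\|\xi^0\|\|\xi^1\|+\theta_1\|\xi^0\|^2\le\bar p\,|x(0)|^2,
\qquad \bar p=\Big(\theta_1+\frac{2\theta_1^2}{\eta}\Big)\frac c\eta .
$$

*Step 3: storage matrices.* For a word of labels $\omega_0\cdots\omega_{t-1}$, take the supremum of $\sum_{k<t}\tilde s_{\omega_k}(\xi(k))$ over all inputs, with $x(0)=x$. A finite partial supremum of a quadratic form is a quadratic form. Denote its matrix by $Q[\omega_0\cdots\omega_{t-1}]$, with $Q=0$ for the empty word. Zero inputs show that $Q\succeq0$, and Step 2 shows that $Q\preceq\bar pI$.

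If $x^+$ is the successor of $x$ under the label $\omega_0$, dynamic programming gives

$$
\tilde s_{\omega_0}(\xi)+|x^+|^2_{Q[\omega_1\cdots\omega_t]}\le|x|^2_{Q[\omega_0\cdots\omega_t]},\qquad t\ge0.\tag{14}
$$

For a node $\alpha$ with labels $\omega_t=(i_t,a_t)$, $t<q$, set

$$
P_\alpha=\frac1{q+1}\sum_{t=0}^qQ[\omega_0\cdots\omega_{t-1}].
$$

Then $0\preceq P_\alpha\preceq\bar pI$. On any edge, averaging (14) over $t=0,\dots,q$ gives

$$
\tilde s_{\omega_0}(\xi)+|x^+|^2_{P_{\alpha'}}\le|x|^2_{P_\alpha}+\frac{\bar p}{q+1}|x|^2.
$$

For $q\ge q_0=\lceil4\bar p/\eta\rceil$, it follows that $\Theta_{\alpha\alpha'}(\xi,K_{\omega_0}z)\le-\frac\eta4|\xi|^2$.

*Step 4: choice of depth.* The bounds on $P_\alpha$ and $\lambda$ give $\|\Theta_{\alpha\alpha'}\|\le\vartheta$, with $\vartheta$ independent of $h$, $q$ and $\mathcal N$. Choose $h_0\ge1$ with $\kappa\rho^{h_0}\vartheta<\eta/4$. For $h\ge h_0$, Lemma 4 gives (9) on every edge. ∎

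**Remark 1.** Necessity still holds if, for each horizon, the boxes are restricted to those translates of one full-dimensional box that contain the origin. This corresponds to fixed actuator limits and a varying nominal input.

Indeed, let $U$ be the minimizer for a pattern $\sigma$, and let $\nu=f-HU$. For $j\notin\sigma$, place the upper bound at $0$ if $\nu_j\ge0$, and the lower bound at $0$ otherwise. Centre the other intervals at $0$. If $U$ is small, it satisfies the optimality conditions for this box. Conditions (2) and (8) involve finite time intervals and are homogeneous, so the solutions used in the proof can be scaled down as far as needed.

## 8 Applications

### 8.1 An exponential improvement of the certified radius

The following loop is constructed to separate the tests and is not a process model. Fix $n\ge2$ and a small $\varepsilon>0$. There is one prediction model, with scalar input and state $z=(\psi_1,\psi_2,\chi_0,\dots,\chi_n)$:

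$$
\psi_1^+=u,\qquad\psi_2^+=\psi_1,\qquad\chi_j^+=\chi_{j+1}\ \ (j<n),\qquad\chi_n^+=0.
$$

The terminal weight is zero and the stage cost is

$$
(u-3\varepsilon\psi_1+3\varepsilon^2\psi_2)^2+(u-\chi_0)^2+u^2.
$$

For $\bar X$ we take the cost of the zero input,

$$
|z|^2_{\bar X}=(3\varepsilon\psi_1-3\varepsilon^2\psi_2)^2+9\varepsilon^4\psi_1^2+\sum_j\chi_j^2.
$$

The loop is $x(k+1)=u(k)$ and $v=e=x$, with one uncertain block of norm at most $b$. The controller input $z(k)$ has $\chi_n=3\varepsilon^{-n}(w(k)+d(k))$ and all other entries zero. Assumptions (A1)–(A3) hold. For $N\ge n+1$, the only nonzero entry of $f$ is $f_n=3\varepsilon^{-n}(w+d)$.

We say that the *symmetric multiplier test* holds at horizon $N$ if there are $\lambda\ge0$ and a complex matrix $\Lambda=\Lambda^{\intercal}$ such that, with $d=0$,

$$
2\,\mathrm{Re}\,U^*\Lambda(f-HU)+\lambda\big(b^2|U_0|^2-|w|^2\big)<0\qquad\text{for all complex }(U,w)\ne0.\tag{15}
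$$

The strict LMI of PHT implies (15). To see this, set $x=U_0$, so that the storage terms cancel, and apply the LMI to real and imaginary parts.

Condition (15) is also the frequency-domain IQC condition, at any one frequency, for a Zames–Falb multiplier whose transfer matrix is symmetric. This includes the scalar multipliers of Heath and Wills (2007), the diagonal ones of Heath and Li (2010), and the symmetric ones for repeated nonlinearities of D'Amato et al. (2001). We make no claim about non-symmetric multipliers.

**Theorem 4.** *Let $R_n=\frac12\big((8/7)^{(n+1)/2}-1\big)$. For each $n\ge2$ and all sufficiently small $\varepsilon>0$, the loop above has the following properties.*

*(a) For $b=0.9$ and $\mathcal N=\{n+1,n+2,\dots\}$, $\mathrm{LMI}(n+1,0)$ is feasible at $\gamma=37$.*

*(b) For every $N\ge n+1$, the symmetric multiplier test fails whenever $b\ge1/R_n$.*

**Proof.** For every horizon, the Hessian is pentadiagonal and satisfies $H\succeq2I$. Uniformly in the horizon,

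$$
H_{tt}=3+O(\varepsilon^2),\qquad H_{t,t+1}=-3\varepsilon+O(\varepsilon^3),\qquad H_{t,t+2}=3\varepsilon^2.
$$

Let $H^0$ be the Hessian for horizon $n+1$. Let $Y$ be any matrix of norm $O(\varepsilon^2)$ that is supported on the $2\times2$ block with indices $n-1,n$. With $Z=\mathrm{diag}(1,\varepsilon,\dots,\varepsilon^n)$,

$$
\tfrac13Z(H^0+Y)Z^{-1}=\mathsf T+O(\varepsilon),\qquad(\mathsf Ty)_t=y_t-y_{t+1}+y_{t+2},\tag{16}
$$

where $y_{n+1}=y_{n+2}=0$. Substituting $U=(w+d)Z^{-1}y$ turns $(H^0+Y)U=f$ into $(\mathsf T+O(\varepsilon))y=\mathbf e_n$, where $\mathbf e_n$ is the last unit vector. Moreover $U_0=(w+d)y_0$.

*(a)* We have $z_{n+1}=(U_n,U_{n-1},0,\dots,0)$. A terminal weight $0\preceq X\preceq\bar X$ therefore adds a matrix $Y$ of the above kind to $H^0$. By Lemma 2, every move in a cell arises from a principal subsystem of $(\mathsf T+O(\varepsilon))y=\mathbf e_n$.

All principal submatrices of $\mathsf T$ are unit triangular. In the limit system, $(y_n,y_{n+1})$ equals $(1,0)$ or $(0,0)$. As $t$ decreases, the pair $(y_t,y_{t+1})$ is updated by

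$$
(y',y'')\mapsto(y'-y'',y')\qquad\text{or}\qquad(y',y'')\mapsto(0,y').
$$

Both maps preserve the set $\{(0,0),\pm(1,0),\pm(1,1),\pm(0,1)\}$. Thus $|y_0|\le1$ in the limit. For small $\varepsilon$, every move in every cell therefore satisfies

$$
u^2\le1.1(w+d)^2\le1.2w^2+13.2d^2.
$$

With $P=100$, $\lambda=121$ and $\gamma=37$, this gives

$$
\Theta=100u^2-99x^2-1369d^2+121(0.81x^2-w^2)\le-0.99x^2-w^2-49d^2.
$$

Now (6) and the S-lemma give (9).

*(b)* Put $w=1$, $d=0$ and $\delta=3\sqrt{13}/8$. Let $U$ solve $(H+\mathrm i\delta I)U=f$, where $\mathrm i^2=-1$. Then $f-HU=\mathrm i\delta U$ and $f-H\bar U=-\mathrm i\delta\bar U$. Since $\Lambda=\Lambda^{\intercal}$, we have $\bar U^*\Lambda\bar U=U^*\Lambda U$. Adding (15) at $(U,1)$ and at $(\bar U,1)$ cancels the multiplier terms. Hence (15) forces $b|U_0|<1$.

To estimate $U_0$, eliminate the coordinates after $n$, if there are any. They are coupled only to coordinates $n-1$ and $n$, through a block of norm $O(\varepsilon)$. Their own block of $H+\mathrm i\delta I$ has an inverse of norm at most $1/2$. The Schur complement is therefore $H^0+Y+\mathrm i\delta I$, with $Y$ as above, uniformly in $N$.

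By (16), as $\varepsilon\to0$, $U_0$ converges uniformly in $N$ to the entry $y_0$ of the solution of

$$
\big(\mathsf T+\mathrm i\tfrac{\sqrt{13}}8I\big)y=\mathbf e_n.
$$

This entry is the coefficient of $\zeta^n$ in the power series of $1/(\zeta^2-\zeta+1+\mathrm i\sqrt{13}/8)$. The denominator has roots $\zeta_1=(1+\mathrm i\sqrt{13})/4$ and $\zeta_2=(3-\mathrm i\sqrt{13})/4$, so

$$
y_0=\frac{\zeta_1^{-n-1}-\zeta_2^{-n-1}}{\zeta_2-\zeta_1}.
$$

Here $|\zeta_1|^2=7/8$, $|\zeta_2|>1$ and $|\zeta_2-\zeta_1|=\sqrt{14}/2<2$. Thus $|y_0|>R_n$. For small $\varepsilon$ we obtain $|U_0|>R_n$ for all $N\ge n+1$, which proves (b). ∎

The ratio of the certified radii is thus at least $0.9R_n$. It is achieved for all horizons $N\ge n+1$ by one system of $2^{n+2}$ LMIs. By Theorem 1, this certificate applies in particular to any fixed box.

### 8.2 The cost of exactness

The size in Theorem 2 depends on the model through $\kappa$ and $\rho$. Computing the exact gain over all boxes is NP-hard when the model is part of the input, even with one model, one control input and no uncertainty.

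Let $F$ be the oriented vertex–edge incidence matrix of a graph on $\{1,\dots,n\}$, and put $\chi=Fd$. Take $N=n+1$, $e=u$ and the cost

$$
\Big(U_0-\sum_{t=1}^nU_t\Big)^2+\sum_{t=1}^n(U_t-\chi_t)^2.
$$

Its matrix $H$ satisfies $H\succeq I/(2n+1)$. Up to a term independent of $U$, the cost has the form (3). The prediction state holds the past moves in a shift register, together with $2^{-t}\chi$. The stage cost is $u^2/(4n+2)$, and the remainder becomes a terminal weight after completing the square.

The vertex moves are exactly the sums $\sum_{t\in I}\chi_t$ with $I\subseteq\{1,\dots,n\}$. By Lemma 1, the squared worst-case gain is $\max_I|F^{\intercal}\mathbf 1_I|^2$, which is the size of a maximum cut.

## 9 Conclusions and future work

For stable prediction models and box constraints, tail multipliers give robust gain conditions whose size is bounded independently of the horizon. Under (A1)–(A3) they recover every strict PWQ certificate based on a static multiplier valid for all boxes, including that of PHT. With path-dependent storage they are exact for norm-bounded uncertainty, arbitrary switching and time-varying boxes.

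Necessity is not claimed for one fixed box or for a prescribed switching partition. In those cases, dynamic multipliers or regional information may certify loops that the present conditions do not. The number of LMIs is exponential in $hn_u$ and in $q$, and no numerical study has been carried out. Natural next steps are to refine only the cells that limit feasibility, and to combine tail multipliers with dynamic ones.
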